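# A Short Proof of the Proximity Theorem for M-convex Function Minimization

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The proximity theorem of Moriguchi, Murota and Shioura says that an M-convex function in $n$ variables has a global minimizer within $\ell_\infty$-distance $(n-1)(\alpha-1)$ of any $\alpha$-local minimum. Its standard proof consists of two different inductive arguments. In this paper we replace both by one lemma, which is proved by a single exchange and applied twice. The theorem is obtained in full, including the existence of a minimizer, directly from the exchange axiom.

*key words: M-convex function, proximity theorem, exchange axiom, scaling algorithm.*

## 1. Introduction

Scaling methods solve an optimization problem on a coarse grid and then refine the grid. They are efficient when a coarse solution is known to lie near an exact one. A guarantee of this kind is called a proximity theorem.

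In discrete convex analysis, such a guarantee is available for M-convex functions, which Murota [4] introduced as a generalization of the valuated matroids of Dress and Wenzel [1]. Throughout, $V$ is a set of $n\ge1$ elements and $\chi_v$ is the unit vector of $v\in V$. For $x\in\mathbf Z^V$ we write $x(V)=\sum_{v\in V}x(v)$. For $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ we write $\operatorname{dom}f$ for the set on which $f$ is finite. M-convexity of $f$ means the following exchange axiom.

**(M-EXC)** For all $x,y\in\operatorname{dom}f$ and $u\in V$ with $x(u)>y(u)$, there is $w\in V$ with $x(w)<y(w)$ and
$$f(x)+f(y)\ \ge\ f(x-\chi_u+\chi_w)+f(y+\chi_u-\chi_w).$$

Given a positive integer $\alpha$, a vector $x_\alpha\in\operatorname{dom}f$ is an *$\alpha$-local minimum* if
$$f(x_\alpha)\le f(x_\alpha+\alpha(\chi_v-\chi_w))\qquad(v,w\in V).$$

Moriguchi, Murota and Shioura [3, Theorem 3.4] proved that an M-convex function has a minimizer within $\ell_\infty$-distance $(n-1)(\alpha-1)$ of such a vector, and based their scaling algorithms on this fact. The theorem also appears in the monograph [5, Theorem 6.37]. Murota and Shioura [7] extended it to semistrictly quasi M-convex functions, and Murota and Tamura [9] obtained a proximity theorem for sums of two M-convex functions. Related estimates underlie the scaling algorithms of Tamura [13] and Shioura [12].

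The simplest earlier proof known to us is that of [3]. One induction constructs a descending sequence of unit exchanges. A second induction transfers the descent from this sequence to straight lines through $x_\alpha$.

Our objective is a proof that needs neither induction. We move $x_\alpha$ to the origin and call a vector a *record* if it is strictly better than every other vector between it and the origin. One exchange shows that the positive part of a record can be reduced at will, and by symmetry so can the negative part (§2). Reducing first one and then the other turns a large record into an improving step $\alpha(\chi_v-\chi_w)$, which proves the theorem (§3). Section 4, which the proof does not use, compares the argument with earlier ones and recalls the application to scaling.

## 2. Records of M-convex Functions

In this section $f$ is an M-convex function with $0\in\operatorname{dom}f$. We use two standard facts.

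**(a)** *Every $x\in\operatorname{dom}f$ has $x(V)=0$.* Otherwise, take $x,y\in\operatorname{dom}f$ with $x(V)>y(V)$ and $\|x-y\|_1$ smallest. Some $u$ has $x(u)>y(u)$, and (M-EXC) gives a closer pair $x-\chi_u+\chi_w,\ y$ with the same sums.

**(b)** *The reflected function $x\mapsto f(-x)$ is M-convex.* Its exchange axiom for $x,y,u$ is that of $f$ for $-y,-x,u$.

For $y\in\mathbf Z^V$, put $y^+=\max(y,0)$ and $y^-=\max(-y,0)$, coordinatewise. The box spanned by $0$ and $y$ is
$$[y]=\{z\in\mathbf Z^V\mid -y^-\le z\le y^+\}.$$
We call $y\in\operatorname{dom}f$ a *record* if $f(y)<f(z)$ for all $z\in[y]\setminus\{y\}$.

**Example 2.1** (Two variables)**:** Let $f(t,-t)=(t-m)^2$ for an integer $m\ge0$, and let $f=+\infty$ elsewhere. The records are the vectors $(t,-t)$ with $0\le t\le m$.

Records are obtained by breaking ties toward the origin.

**(c)** *On a finite box $S\ni0$, the minimum of $f$ is attained at a record.* Indeed, let $z$ be a minimizer on $S$ with $\|z\|_1$ smallest. Every other vector of $[z]$ lies in $S$ and has smaller norm, so it has a larger value.

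**Lemma 2.2:** Let $y$ be a record and $p\in\mathbf Z^V$.

(i) If $0\le p\le y^+$, there is a record $z\in[y]$ with $z^+=p$.

(ii) If $0\le p\le y^-$, there is a record $z\in[y]$ with $z^-=p$. ■

*Proof.* By (b), it suffices to prove (i). By (c), some record $z$ minimizes $f$ on the box
$$S=\{x\in\mathbf Z^V\mid -y^-\le x\le p\}\subseteq[y].$$
Clearly $z^+\le p$. Suppose that $z^+(u)<p(u)$ for some $u$. Then $p(u)>0$, so $z(u)<p(u)\le y(u)$. By (M-EXC), there is $w$ with $y(w)<z(w)$ and
$$f(y)+f(z)\ \ge\ f(y-\chi_u+\chi_w)+f(z+\chi_u-\chi_w).\tag{1}$$

The vector $y-\chi_u+\chi_w$ differs from $y$ and lies coordinatewise between $y$ and $z$, hence in $[y]$. Its value therefore exceeds $f(y)$. The vector $z+\chi_u-\chi_w$ lies in $S$, because $z(u)<p(u)$ and $z(w)>y(w)$. Its value is therefore at least $f(z)$. This contradicts (1). □

## 3. The Proximity Theorem for M-convex Functions

We now prove the theorem of [3]. It is not assumed that $\operatorname{dom}f$ is bounded or that $f$ has a minimizer.

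**Theorem 3.1** ([3])**:** Let $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ be M-convex, let $\alpha$ be a positive integer, and let $x_\alpha$ be an $\alpha$-local minimum of $f$. Then $f$ has a global minimizer $x_*$ with
$$\|x_*-x_\alpha\|_\infty\le(n-1)(\alpha-1).\qquad■$$

*Proof.* Translate so that $x_\alpha=0$. We claim that every record $y$ satisfies $\|y\|_\infty\le(n-1)(\alpha-1)$. If one does not, then by (b) we may assume that $y(v)>(n-1)(\alpha-1)$ for some $v$.

Lemma 2.2 (i) gives a record $z$ with $z^+=y(v)\chi_v$. By (a), its other $n-1$ coordinates sum to $-y(v)$, so $z(w)\le-\alpha$ for some $w\ne v$.

Lemma 2.2 (ii) now gives a record $z'\in[z]$ with $(z')^-=\alpha\chi_w$. A vector of $[z]$ can be positive only at $v$, so (a) forces $z'=\alpha(\chi_v-\chi_w)$. As $z'$ is a nonzero record, $f(z')<f(0)$. This contradicts $\alpha$-local minimality and proves the claim.

Thus there are finitely many records. By (c) with $S=[x]$, for every $x\in\mathbf Z^V$ some record has value at most $f(x)$. A record of least value is therefore a global minimizer, and it satisfies the bound. □

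The case $\alpha=1$ says that a local minimum is a global minimum, so this criterion of [4] is a consequence of the proof and not an ingredient. The constant $(n-1)(\alpha-1)$ is known to be best possible [9].

**Remark 3.2:** A *semistrictly quasi M-convex* function is defined by replacing the inequality in (M-EXC) with a weaker requirement: the exchange strictly decreases one of the two values, or leaves both unchanged. Theorem 3.1 is known to hold for these functions (see [7] and [8, Appendix A]), and our proof covers them too. In (a), at least one of the two exchanged vectors lies in $\operatorname{dom}f$, which still gives a closer pair. Facts (b) and (c) are unaffected. In Lemma 2.2, one value increases and the other does not decrease, which contradicts the weaker requirement as well.

## 4. Relation to Earlier Proofs and Algorithms

### 4.1 Previous Proofs

Our argument owes its outline to [3]. That proof also breaks ties by the distance from $x_\alpha$, passes to a displacement in which only one coordinate has a given sign, and applies the pigeonhole principle to the other coordinates. The difference lies in the two main steps.

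| Step | Proof in [3] | Present proof |
|---|---|---|
| Isolate $v$ | Claim 1: an induction with (M-EXC) builds vectors $y_0,\dots,y_k$ and indices $w_1,\dots,w_k$. | Lemma 2.2: minimize on a box and exchange once. |
| Isolate $w$ | Claim 2: another induction exchanges each point of a line against the vector $y_j$ at the last occurrence of $w$. | The same lemma, reflected. |

The saving arises because the conclusion of Lemma 2.2 reproduces its hypothesis. The intermediate vector is again a record, so the second step needs no argument of its own. No sequence of exchanges is constructed, and no monotonicity or convexity along a line is used.

Lemma 2.2 has several relatives, although none of them is invoked above. Exchanging against an extremal minimizer is a standard device, found for instance in Shioura's minimizer cut theorem [11]. Prescribing one side of an exchange is the subject of Murota's multiple exchange property [6]. The persistence of chosen units when a box shrinks resembles the substitutability of choice functions induced by M$^\natural$-concave functions [2], [10]. Our contribution is to formulate such a statement for records, so that it supplies both halves of the proximity proof.

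### 4.2 A Scaling Algorithm

For completeness, we derive the running time of [3, Theorem 4.4] for a variant of its algorithm. The method and its analysis follow [3], [11], [12], and we claim no novelty for them.

Let $f$ be M-convex with a nonempty bounded domain of $\ell_\infty$-diameter $L$. As in [3], assume that $f$ is *closed under scaling*: the function $y\mapsto f(x+\alpha y)$ is M-convex for every $x\in\operatorname{dom}f$ and every positive integer $\alpha$. An evaluation of $f$ counts as one step. We take $L$ as given, since it can be computed from a vector of $\operatorname{dom}f$ in $\mathrm O(n^2\log L)$ time [11].

**Algorithm SCALING**

S0: Take $x\in\operatorname{dom}f$ and the least $\alpha\in\{1,2,4,\dots\}$ with $n\alpha\ge L$.

S1: Define $g(z)=f(x+\alpha z)$. Set $y:=0$ and $\ell:=(-n,\dots,-n)$.

S2: While $y\ne\ell$, do the following. Choose $u$ with $y(u)>\ell(u)$, and then $v\in V$ minimizing $g(y-\chi_u+\chi_v)$, where $v=u$ is allowed. Set $y:=y-\chi_u+\chi_v$ and then $\ell(v):=y(v)$.

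S3: Set $x:=x+\alpha y$. If $\alpha=1$, output $x$. Otherwise halve $\alpha$ and go to S1. □

**Theorem 4.1** (cf. [3])**:** Let $f$ be an M-convex function with bounded domain that is closed under scaling. Given $L$ and a vector of $\operatorname{dom}f$, Algorithm SCALING minimizes $f$ in $\mathrm O(n^3\max\{1,\log(L/n)\})$ time. ■

*Proof.* Step S2 clearly maintains $y\in\operatorname{dom}g$ and $y\ge\ell$. We show that in each phase $g$ always has a minimizer $z\ge\ell$, and that the phase ends with $y$ minimizing $g$.

At the start of the first phase, such a minimizer exists because $L/\alpha\le n$. At the start of a later phase, the preceding one has made $0$ a $2$-local minimum of $g$, so Theorem 3.1 provides one.

Consider an iteration, and put $y'=y-\chi_u+\chi_v$. Before $\ell$ is updated, take a minimizer $z\ge\ell$ with $z(v)$ largest. If $z(v)<y'(v)$, then (M-EXC) gives $w$ with $z(w)>y'(w)\ge\ell(w)$ and
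$$g(y')+g(z)\ge g(y-\chi_u+\chi_w)+g(z+\chi_v-\chi_w).$$
The first term on the right is at least $g(y')$ by the choice of $v$. Hence $z+\chi_v-\chi_w\ge\ell$ is a minimizer, contrary to the choice of $z$. So $z\ge\ell$ also holds after the update.

The quantity $y(V)-\ell(V)$ starts at $n^2$ and drops by at least one per iteration. Thus $y=\ell$ after at most $n^2$ iterations, each taking $\mathrm O(n)$ time. At that point a minimizer $z\ge y$ equals $y$ by (a). There are $\mathrm O(\max\{1,\log(L/n)\})$ phases, and the last one minimizes $f$. □

## 5. Conclusion

The proximity theorem for M-convex functions follows from one property of records: either the positive or the negative part of a record can be reduced to any smaller nonnegative integer vector by passing to another record in its box. The proof of this property uses one exchange and only compares function values, so it applies equally to semistrictly quasi M-convex functions.

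## References

[1] A.W.M. Dress and W. Wenzel, "Valuated matroids," Adv. Math., vol.93, pp.214–250, 1992.

[2] S. Fujishige and A. Tamura, "A general two-sided matching market with discrete concave utility functions," Discrete Appl. Math., vol.154, pp.950–970, 2006.

[3] S. Moriguchi, K. Murota, and A. Shioura, "Scaling algorithms for M-convex function minimization," IEICE Trans. Fundamentals, vol.E85-A, no.5, pp.922–929, 2002.

[4] K. Murota, "Convexity and Steinitz's exchange property," Adv. Math., vol.124, pp.272–311, 1996.

[5] K. Murota, Discrete Convex Analysis, SIAM, Philadelphia, 2003.

[6] K. Murota, "Multiple exchange property for M$^\natural$-concave functions and valuated matroids," Math. Oper. Res., vol.43, pp.781–788, 2018.

[7] K. Murota and A. Shioura, "Quasi M-convex and L-convex functions: quasiconvexity in discrete optimization," Discrete Appl. Math., vol.131, pp.467–494, 2003.

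[8] K. Murota and A. Shioura, "Note on minimization of quasi M$^\natural$-convex functions," arXiv:2305.17849, 2023.

[9] K. Murota and A. Tamura, "Proximity theorems of discrete convex functions," Math. Programming, vol.99, pp.539–562, 2004.

[10] K. Murota and Y. Yokoi, "On the lattice structure of stable allocations in a two-sided discrete-concave market," Math. Oper. Res., vol.40, pp.460–473, 2015.

[11] A. Shioura, "Minimization of an M-convex function," Discrete Appl. Math., vol.84, pp.215–220, 1998.

[12] A. Shioura, "Fast scaling algorithms for M-convex function minimization with application to the resource allocation problem," Discrete Appl. Math., vol.134, pp.303–316, 2004.

[13] A. Tamura, "Coordinatewise domain scaling algorithm for M-convex function minimization," Math. Programming, vol.102, pp.339–354, 2005.
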